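\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sg}{\sigma}
\newcommand{\pw}[1]{\left\lfloor #1\right\rceil}
\newcommand{\fin}{f_{\rm in}}
\newcommand{\fout}{f_{\rm out}}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{Definition}{\bf Definition}
\newtheorem{rem}{\bf Remark}

\title{A short proof of the finite-gain $L_p$-stabilization of saturated integrator chains using a single Lyapunov function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract} Let $\dot x=J_nx+e_n\sg(u+d)$ be a chain of $n$ integrators with a saturation $\sg$ and a disturbance $d$. Chitour, Harmouche and Laghrouche proved that an explicit feedback, linear on a small ellipsoid and homogeneous with large enough gain outside it, makes this system finite-gain $L_p$-stable for all $p\in[1,\infty]$. We give a short self-contained proof of their theorem, for the same feedback and the same trajectories, namely those which satisfy the equation almost everywhere. Adding a large multiple of the truncated inner Lyapunov function to the outer one produces a global ISS-Lyapunov function, and the theorem follows from one integration. The resulting bound on the gain does not depend on $p$.

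\section{Introduction}

This note is concerned with the saturated chain of integrators
\begin{equation}\label{sys0}
(\Sigma)\qquad \dot x=J_nx+e_n\sg(u),\qquad x\in\R^n,\ u\in\R,
\end{equation}
that is, $\dot x_i=x_{i+1}$ for $i<n$ and $\dot x_n=\sg(u)$, where $\sg$ is a bounded function such as $\tanh$. One looks for a state feedback which makes the origin globally asymptotically stable (GAS) and is robust in the following sense: when a disturbance $d$ is added to $u$, the $L_p$-norm of the response is at most a fixed multiple of the $L_p$-norm of $d$. This is the finite-gain $L_p$-stabilization problem.

Linear feedbacks solve the analogous problem for neutrally stable linear systems, as shown by Liu, Chitour and Sontag \cite{LCS}, and their $L_p$ properties for the double integrator are studied in \cite{Chi}. For $n\geq3$ they cannot even stabilize $(\Sigma)$ globally, cf. \cite{Fu,SY}. Global stabilizers were built from nested saturations by Teel \cite{Teel} and by Sussmann, Sontag and Yang \cite{SSY}. The finite-gain problem was first solved by Saberi, Hou and Stoorvogel \cite{SHS}, with a scheduled feedback in the spirit of Megretski \cite{Meg} whose parameter is an implicit function of the state.

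Chitour, Harmouche and Laghrouche \cite{CHL} then obtained a solution in closed form. Their feedback is linear on an ellipsoid $\{V_0\leq A\}$ and is elsewhere a multiple of a homogeneous function taken from the work of Hong \cite{Hong}. Each region has its own Lyapunov function, $V_0$ inside and $V_n$ outside. The difficulty is that a disturbance can drive the state across the boundary arbitrarily often, while each function may increase in the region of the other. In \cite{CHL} this is handled by splitting the time axis into three sets and estimating the variation of $V_n$ on every excursion inside the ellipsoid. The case $p=\infty$ needs a separate analysis of the crossings, and the argument is then repeated with one power of $V_n$ for each coordinate. We know of no other proof for this feedback.

We replace all these steps by the study of the function
\begin{equation}\label{U}
U=V_n+M\min(V_0,A),\qquad M>0\ \hbox{large}.
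\end{equation}
Outside the ellipsoid the second term is constant. Inside, its decay dominates any growth of the first term. Hence $U$ satisfies one dissipation inequality on the whole space, and the crossings need no analysis. In particular $U$ is a Lyapunov function for input-to-state stability (ISS), which was not available in \cite[Remark 7]{CHL}. (Numbers refer to the arXiv version of that paper.)

The feedback and the functions $V_0$ and $V_n$ come from \cite{CHL,Hong}. The estimates of $V_0$ and $V_n$ in their own regions are variants of those in \cite{CHL}, and our final integration adapts the one used there for the sign feedback. All of them are proved below. Combining a local and a global controller is the uniting problem of \cite{TK,Pri}, considered with disturbances in \cite{Efi}; other ways of assembling Lyapunov functions can be found in \cite{AP,GPT}. Absorbing the derivative of one function by a large multiple of another is a classical device, used for saturated systems in \cite{LCS}. Our contribution is to observe that the truncated sum \eqref{U} settles the problem at hand.

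\section{Notations and definitions}

We write $|\cdot|$ for the Euclidean norm, $\Vert\cdot\Vert_p$ for the $L_p$-norm on $\R_+$, $(e_i)$ for the canonical basis of $\R^n$ and $\partial_i$ for $\partial/\partial x_i$. For $a>0$ and $\xi\in\R$, we set $\pw{\xi}^a=|\xi|^a\,{\rm sign}(\xi)$ and $s(\xi)=\xi/\max(1,|\xi|)$.

Let $D_r={\rm diag}(r^n,\dots,r^2,r)$ for $r>0$. A function $f$ is \emph{homogeneous of degree $q$} if $f(D_rx)=r^qf(x)$ for all $r$ and $x$. Thus $x_i$ has degree $n+1-i$.

\begin{Definition}\label{def-sat}
An $S$-function is a locally Lipschitz function $\sg:\R\to\R$ such that
\begin{itemize}
\item[$(i)$] $a_1\xi\, s(\xi/b_1)\leq\xi\sg(\xi)\leq a_2\xi\, s(\xi/b_2)$ on $\R$, for some positive $a_1,a_2,b_1,b_2$;
\item[$(ii)$] $\sg$ has limits $\sg_\infty$ at $+\infty$ and $-\sg_\infty$ at $-\infty$.
\end{itemize}
\end{Definition}

The definition in \cite{CHL} also imposes a rate of convergence in $(ii)$, which we do not need.

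Given $l_n>0$, replace $x$ by $-l_nx/\sg_\infty$ and $\sg$ by $\sg/\sg_\infty$. Then $(\Sigma)$ becomes
\begin{equation}\label{sys1}
\dot x=J_nx-l_ne_n\sg(u),\qquad \sg_\infty=1.
\end{equation}
The feedback of \cite{CHL} is to be read in these coordinates, cf. \cite[Proposition 2]{CHL}. We use them from now on, and $a_1,a_2,b_1,b_2$ refer to the normalized $\sg$. Note that $|\sg|\leq a_2$.

\begin{Definition}\label{def-gain}
Let $\varphi:\R^n\to\R$ be a feedback and $d:\R_+\to\R$ be measurable. A trajectory is a locally absolutely continuous curve $x:\R_+\to\R^n$ such that $\dot x=J_nx-l_ne_n\sg(\varphi(x)+d)$ almost everywhere. The feedback is finite-gain $L_p$-stabilizing, with gain at most $\gamma$, if for all $d\in L_p(\R_+)$
\begin{itemize}
\item[$(a)$] every trajectory with $x(0)=0$ satisfies $\Vert x\Vert_p\leq\gamma\Vert d\Vert_p$;
\item[$(b)$] when $p=\infty$, every trajectory also satisfies $\limsup_{t\to\infty}|x(t)|\leq\gamma\Vert d\Vert_\infty$.
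\end{itemize}
\end{Definition}

The letters $c$ and $C$ stand for positive constants which may change from line to line. They depend only on $n$, $\sg$ and the design parameters $l_i,K,P,A$ introduced below, and never on $k,p,x,d$. We write $f\asymp h$ when $ch\leq f\leq Ch$.

\section{Preliminary estimate for the homogeneous feedback}

We first recall Hong's functions, with the exponents used in \cite{CHL}. For $n\geq2$, let $m=2n-1$ and $\beta_i=\frac{n-1+i}{n-i}$, $0\leq i<n$. Given positive $l_1,\dots,l_n$, put $v_0=0$ and
\begin{equation}\label{omega}
\omega_i=\pw{x_i}^{\beta_{i-1}}-\pw{v_{i-1}}^{\beta_{i-1}}\quad(1\leq i\leq n),\qquad
v_i=-l_i\pw{\omega_i}^{\frac{n-i}{n+i-2}}\quad(1\leq i<n),
\end{equation}
\begin{equation}\label{Vn}
W_i=\int_{v_{i-1}}^{x_i}\Big(\pw{\xi}^{\beta_{i-1}}-\pw{v_{i-1}}^{\beta_{i-1}}\Big)d\xi,\qquad
V_i=W_1+\dots+W_i\quad(1\leq i\leq n).
\end{equation}
For $n=1$ these exponents degenerate, and we take instead $m=2$, $\omega_1=x$ and $V_1=x^2/2$. In all cases $m\geq n+1$, and we set $\alpha=(m-1)/m$.

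\begin{lemma}\label{hong}
The function $V_n$ is $C^1$, positive definite and homogeneous of degree $m$, and $\partial_nV_n=\omega_n$. Moreover, $l_1,\dots,l_n$ can be chosen so that
\begin{equation}\label{H}
\nabla V_n(x)\cdot J_nx<l_n|\omega_n(x)|\qquad\hbox{for all }x\neq0.
\end{equation}
\end{lemma}

This is the limiting case of Hong's construction, and it is proved in the Appendix. We fix \emph{any} constants $l_i$ satisfying \eqref{H}. Those of \cite{CHL} do so, by Eq.~(11) there.

The set $\{V_n=1\}$ is compact and meets every curve $r\mapsto D_rx$ with $x\neq0$. Therefore $V_n$ is proper and
\begin{equation}\label{hom}
|f|\leq\Big(\max_{V_n=1}|f|\Big)V_n^{q/m}\qquad\hbox{if $f$ is continuous and homogeneous of degree }q>0.
\end{equation}
For $k>0$, consider the vector field $\fout(x,d)=J_nx-l_ne_n\sg(k\omega_n(x)+d)$.

\begin{proposition}\label{outer}
There exist $\varepsilon,C_1>0$ such that, for all $k>0$, $x\in\R^n$ and $d\in\R$,
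\begin{equation}\label{out0}
\nabla V_n\cdot\fout\leq-2\varepsilon V_n^\alpha+\frac{C_1}k(1+|d|).
\end{equation}
\end{proposition}

{\bf Proof.} By \eqref{H} and compactness, there is $\varepsilon\in(0,1)$ such that
$$
\nabla V_n\cdot J_nx\leq(1-\varepsilon)l_n|\omega_n|-2\varepsilon V_n^\alpha
$$
on $\{V_n=1\}$. All three terms have degree $m-1$, so this holds on $\R^n$. Since $\sg(\pm\infty)=\pm1$, there is $R>0$ such that $\xi\sg(\xi)\geq(1-\varepsilon)|\xi|-R$ on $\R$. Taking $\xi=k\omega_n+d$ gives
$$
k\omega_n\sg(\xi)=\xi\sg(\xi)-d\sg(\xi)\geq(1-\varepsilon)k|\omega_n|-R-(1+a_2)|d|.
$$
Insert both bounds in $\nabla V_n\cdot\fout=\nabla V_n\cdot J_nx-l_n\omega_n\sg(\xi)$. \hfill$\square$

\section{Proof of finite-gain $L_p$-stabilization}

Fix \emph{any} $K\in\R^n$ and symmetric positive definite matrix $P$ such that
\begin{equation}\label{LMI}
(J_n-\rho l_ne_nK^T)^TP+P(J_n-\rho l_ne_nK^T)\leq-Id_n\qquad\hbox{for all }\rho\in\Big[\frac{a_1}{b_1},\frac{a_2}{b_2}\Big].
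\end{equation}
Such a pair exists by the classical gain margin of the linear-quadratic regulator. Indeed, $(J_n,e_n)$ is controllable, so the equation $J_n^TP+PJ_n-Pe_ne_n^TP=-Id_n$ has a symmetric positive definite solution \cite[Chapter 8]{Son}, and one can take $K=\frac{b_1}{2a_1l_n}Pe_n$.

Let $V_0(x)=(x^TPx)^{1/2}$ and fix \emph{any} $A>0$ such that
\begin{equation}\label{estA}
|K^Tx|\leq\min(1,b_1,b_2)\qquad\hbox{whenever }V_0(x)\leq A.
\end{equation}
The feedback of \cite{CHL} is
\begin{equation}\label{feed}
k\omega(x)=\begin{cases}k\omega_n(x)&\hbox{if }V_0(x)>A,\\ K^Tx&\hbox{if }V_0(x)\leq A.\end{cases}
\end{equation}
The closed-loop vector field is thus $\fout$ where $V_0>A$, and $\fin(x,d)=J_nx-l_ne_n\sg(K^Tx+d)$ where $V_0\leq A$. The following statement is \cite[Theorem 3]{CHL}, with a bound on the gain which is uniform in $p$ and $k$.

\begin{theorem}\label{main}
Let $\sg$ be an $S$-function, normalized as in \eqref{sys1}, and assume \eqref{H}, \eqref{LMI} and \eqref{estA}. There exist $k_0,\gamma>0$ such that, for all $k\geq k_0$ and all $p\in[1,\infty]$, the feedback \eqref{feed} is finite-gain $L_p$-stabilizing with gain at most $\gamma$. Moreover, for $k\geq k_0$, the origin is GAS when $d=0$, and every trajectory tends to the origin when $d\in L_p(\R_+)$ with $p$ finite.
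\end{theorem}

\begin{rem}\label{small}
As noted in \cite{CHL}, a dilation makes the gain arbitrarily small. If $x$ is a trajectory for the feedback $k\omega(D_r\,\cdot)$ and the disturbance $d$, then $t\mapsto D_rx(t/r)$ is a trajectory for $k\omega$ and $d(\cdot/r)$. For $r\geq1$ one has $|D_rx|\geq r|x|$, so $k\omega(D_r\,\cdot)$ has gain at most $\gamma/r$ for all $p$.
\end{rem}

The theorem follows from the next proposition, in which $U$ is given by \eqref{U} and $g(\tau)=\min(\tau,\tau^\alpha)$. Note that $U$ is locally Lipschitz, positive definite and proper, and that $g$ is an increasing homeomorphism of $\R_+$.

\begin{proposition}\label{key}
Under the assumptions of Theorem~\ref{main}, there exist $k_0,M,c,\kappa>0$ such that $|x|\leq\kappa\, g(U(x))$ on $\R^n$ and such that, for $k\geq k_0$, every trajectory satisfies
\begin{equation}\label{diss}
\dot U\leq c\,\big(\kappa|d|-g(U)\big)\qquad\hbox{almost everywhere}.
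\end{equation}
\end{proposition}

{\bf Proof of Proposition~\ref{key}.}
\emph{The region $V_0\leq A$.} By \eqref{estA} and Definition~\ref{def-sat}, $\sg(K^Tx)=\rho K^Tx$ for some $\rho\in[a_1/b_1,a_2/b_2]$. Since $\sg$ is bounded and locally Lipschitz and $|K^Tx|\leq1$, it follows that
$$
\fin=(J_n-\rho l_ne_nK^T)x+\eta e_n,\qquad|\eta|\leq C|d|.
$$
The gradients $\nabla V_0=Px/V_0$ and $\nabla V_n$ are bounded on $\{0<V_0\leq A\}$. Using \eqref{LMI} for the first inequality, we get on this set
$$
\nabla V_0\cdot\fin\leq-c|x|+C|d|,\qquad\nabla V_n\cdot\fin\leq C|x|+C|d|.
$$
We can therefore fix $M$ so large that
\begin{equation}\label{in}
\nabla(V_n+MV_0)\cdot\fin\leq-|x|+C|d|\qquad\hbox{if }0<V_0\leq A.
\end{equation}
In this region $0\leq V_n\leq C|x|$, $V_0\asymp|x|$ and $U$ is bounded. Hence $g(U)\asymp U\asymp|x|$.

\emph{The region $V_0\geq A$.} Here $V_n$ has a minimum $\nu>0$. For $k\geq k_0:=C_1/(\varepsilon\nu^\alpha)$, Eq.~\eqref{out0} gives
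\begin{equation}\label{out}
\nabla V_n\cdot\fout\leq-\varepsilon V_n^\alpha+C|d|\qquad\hbox{if }V_0\geq A.
\end{equation}
In this region $U=V_n+MA$ and $V_n\geq\nu$, hence $g(U)\asymp V_n^\alpha$. Each $x_i$ has degree at most $n\leq m-1$, so \eqref{hom} and $V_n\geq\nu$ also give $|x|\leq CV_n^\alpha$.

\emph{Conclusion.} We have shown that $|x|\leq Cg(U)$ on $\R^n$, and that the right-hand sides of \eqref{in} and \eqref{out} are at most $-cg(U)+C|d|$ in their regions. At almost every time $t$, the differential equation holds and $U(x(\cdot))$ is differentiable. Fix such a time.
\begin{itemize}
\item If $V_0(x(t))>A$, then $U-V_n$ is constant near $x(t)$, so $\dot U$ is the left-hand side of \eqref{out}.
\item If $0<V_0(x(t))\leq A$, the nonnegative function $(V_n+MV_0-U)(x(\cdot))$ vanishes at $t$. Its derivative at $t$ is then zero, so $\dot U$ is the left-hand side of \eqref{in}.
\item If $x(t)=0$, then $U(x(\cdot))$ is minimal at $t$, so $\dot U=0=g(U)$.
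\end{itemize}
In each case $\dot U\leq-cg(U)+C|d|$, and it remains to take $\kappa$ large enough. \hfill$\square$

{\bf Proof of Theorem~\ref{main}.} Set $w(t)=g(U(x(t)))$, so that $|x|\leq\kappa w$, and let $\gamma=\kappa^2$.

Let $p$ be finite and $G(\tau)=p\int_0^\tau g^{p-1}$. By \eqref{diss} and the convexity of $\tau\mapsto\tau^p$,
$$
\frac d{dt}G(U)\leq c\,p\,w^{p-1}(\kappa|d|-w)\leq c\,(\kappa^p|d|^p-w^p).
$$
Hence, for every $T>0$,
$$
G(U(x(T)))+c\int_0^Tw^p\,dt\leq G(U(x(0)))+c\,\kappa^p\Vert d\Vert_p^p.
$$
If $x(0)=0$, this gives $\Vert x\Vert_p\leq\kappa\Vert w\Vert_p\leq\gamma\Vert d\Vert_p$. For any $x(0)$, it shows that $x$ is bounded and belongs to $L_p$. Then $\dot x$ is bounded as well, and so $x(t)\to0$.

Let now $p=\infty$ and $\lambda>\kappa\Vert d\Vert_\infty$. By \eqref{diss}, $U$ decreases at a rate at least $c(\lambda-\kappa\Vert d\Vert_\infty)$ as long as $w\geq\lambda$. The trajectory therefore reaches the set $\{g(U)\leq\lambda\}$ in finite time and cannot leave it. Thus
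$$
\limsup_{t\to\infty}w(t)\leq\kappa\Vert d\Vert_\infty,\qquad
\sup_{t\geq0}w(t)\leq\max\big(w(0),\kappa\Vert d\Vert_\infty\big).
$$
These bounds give both items of Definition~\ref{def-gain} and, for $d=0$, the GAS property. \hfill$\square$

\begin{rem}\label{sliding}
As in \cite{CHL}, our trajectories use on the surface $\{V_0=A\}$ the value prescribed by \eqref{feed}. A disturbance may however push the state towards that surface from both sides, in which case such a trajectory cannot be continued. We show in the Appendix that Theorem~\ref{main} remains true, with the same constants, when the resulting sliding motions are allowed, and that solutions then exist on $\R_+$ for all data. No claim is made about Filippov solutions which slide on the surface while $\fin$ points strictly inwards. The selection made in \cite{CHL} discards them too.
\end{rem}

\section{$L_\infty$ estimate under external disturbances}

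The function $U$ also handles the mismatched disturbances of \cite[Theorem 4]{CHL}, and the constants $l_i$ need not be chosen anew. Let $n\geq2$. For $E=(d_1,\dots,d_{n-1},0)^T$, set
$$
\Gamma(E)=\Vert E\Vert_\infty+\sum_{i=1}^{n-1}\Vert d_i\Vert_\infty^{q_i},\qquad q_i=\frac{2n-2}{n-i}>1.
$$

\begin{theorem}\label{ext}
Under the assumptions of Theorem~\ref{main}, let $n\geq2$ and $k\geq k_0$, and let $d$ and $E$ be measurable and essentially bounded. Every locally absolutely continuous $x:\R_+\to\R^n$ with $\dot x=J_nx-l_ne_n\sg(k\omega(x)+d)+E$ almost everywhere satisfies
$$
\limsup_{t\to\infty}|x(t)|\leq C\big(\Vert d\Vert_\infty+\Gamma(E)\big).
$$
\end{theorem}

{\bf Proof.} The term $E$ adds at most $C|E|$ to the left-hand side of \eqref{in}. The function $\partial_iV_n$ has degree $n+i-2=(m-1)(1-1/q_i)$. By \eqref{hom} and Young's inequality, the term added to the left-hand side of \eqref{out} is thus
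$$
\nabla V_n\cdot E\leq C\sum_{i<n}(V_n^\alpha)^{1-1/q_i}|d_i|\leq\frac\varepsilon2V_n^\alpha+C\sum_{i<n}|d_i|^{q_i}.
$$
Hence $\dot U\leq-cg(U)+C(\Vert d\Vert_\infty+\Gamma(E))$ almost everywhere, and we conclude as in the case $p=\infty$ above. \hfill$\square$

\begin{rem}
Suppose that a matched disturbance $d_ne_n$ is added, that $y(t)=\int_0^td_n$ is bounded, and that the feedback is $k\omega(x-ye_n)$, as in \cite{CHL}. Theorem~\ref{ext} applied to $x-ye_n$ gives
$$
\limsup_{t\to\infty}|x(t)|\leq\Vert y\Vert_\infty+C\big(\Vert d\Vert_\infty+\Gamma(E+ye_{n-1})\big).
$$
We do not recover the bound stated in \cite[Theorem 4]{CHL}, in which $y$ enters only through its oscillation at infinity. In fact, if $d=0$, $E=0$ and $y$ is eventually equal to a large constant $\bar y$, that oscillation is zero, yet no trajectory tends to the origin: otherwise $\dot x_n$ would tend to $-l_n\sg(k\omega_n(-\bar ye_n))\neq0$.
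\end{rem}

\section{Appendix}

\subsection{Proof of Lemma~\ref{hong}}

The argument is the homogeneous backstepping of \cite{Hong}. The case $n=1$ is clear, so let $n\geq2$.

By induction, $\omega_i$, $v_i$ and $W_i$ depend only on $x_1,\dots,x_i$, are continuous, and have degrees $n+i-2$, $n-i$ and $2n-1$ respectively. One has $W_i\geq0$, with equality exactly when $x_i=v_{i-1}$, that is, when $\omega_i=0$. Hence $V_i$ is positive definite on $\R^i$, and clearly $\partial_iV_i=\omega_i$.

The functions $z_i=\pw{v_i}^{\beta_i}$ satisfy $z_0=0$, $z_1=-l_1^{\beta_1}x_1$ and
$$
z_i=-l_i^{\beta_i}\pw{\pw{x_i}^{\beta_{i-1}}-z_{i-1}}^{\frac{n+i-1}{n+i-2}},\qquad2\leq i<n.
$$
All exponents in this recursion exceed $1$, so every $z_i$ is $C^1$. The same is then true of
$$
W_i=\frac{|x_i|^{1+\beta}+\beta|z_{i-1}|^{1+1/\beta}}{1+\beta}-x_iz_{i-1},\qquad\hbox{where }\beta=\beta_{i-1}.
$$

Set $F_i=\sum_{j<i}x_{j+1}\partial_jV_i$ and $\mu_i=\frac{2n-2}{n+i-2}$. The functions $F_i$ and $|\omega_i|^{\mu_i}$ are continuous, have degree $2n-2$, and involve only $l_1,\dots,l_{i-1}$. We choose the $l_i$ successively so that
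\begin{equation}\label{ind}
F_i<l_i|\omega_i|^{\mu_i}\qquad\hbox{on }\R^i\setminus\{0\}.
\end{equation}
For $i=n$, this is \eqref{H}. Since $F_1=0$, any $l_1>0$ will do.

Let $i\geq2$ and consider a nonzero point of $\R^i$ where $\omega_i=0$. There $x_i=v_{i-1}$, which forces $(x_1,\dots,x_{i-1})\neq0$. Moreover $\nabla W_i=0$ at that point, since $W_i$ attains its minimum. Therefore
$$
F_i=F_{i-1}+\omega_{i-1}v_{i-1}=F_{i-1}-l_{i-1}|\omega_{i-1}|^{\mu_{i-1}}<0.
$$
It follows that $\omega_i$ does not vanish on the compact set $\{x\in\R^i:|x|=1,\ F_i\geq0\}$. For $l_i$ large, \eqref{ind} thus holds on the unit sphere, and by homogeneity on $\R^i\setminus\{0\}$. \hfill$\square$

\subsection{Proof of the claims in Remark~\ref{sliding}}

This part is not used in the proofs of Theorems~\ref{main} and~\ref{ext}. Call \emph{generalized trajectory} a locally absolutely continuous curve such that $\dot x=\theta\fin+(1-\theta)\fout$ almost everywhere, where $\theta:\R_+\to[0,1]$ is measurable and, almost everywhere,
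\begin{equation}\label{theta}
\theta=1\ \hbox{ if }V_0<A,\qquad\theta=0\ \hbox{ if }V_0>A,\qquad\theta\,\nabla V_0\cdot\fin\geq0\ \hbox{ if }V_0=A.
\end{equation}
Along any locally absolutely continuous curve, $V_0$ and $\min(V_0,A)$ have zero derivative at almost every time when $V_0=A$. So every trajectory is a generalized one. Along a generalized trajectory, one has at almost every such time
$$
\dot U=\nabla V_n\cdot\dot x\leq\theta\,\nabla(V_n+MV_0)\cdot\fin+(1-\theta)\nabla V_n\cdot\fout.
$$
Both \eqref{in} and \eqref{out} hold on $\{V_0=A\}$. Hence \eqref{diss} and Theorem~\ref{main} extend to generalized trajectories.

For existence, fix $x(0)$, a measurable $d$ and $h\in(0,A)$. Follow $\fout$ until $V_0\leq A-h$, then $\fin$ until $V_0=A$, and repeat. Both fields are continuous in $x$, measurable in $t$ and bounded by $|x|+l_na_2$. Thus Carath\'eodory's existence theorem applies, the speed is bounded on bounded time intervals uniformly in $h$, and the switching times do not accumulate. We obtain a curve $x_h$ on $\R_+$. Let $\theta_h$ be the indicator function of the times when $\fin$ is used. The function $\phi_h=\theta_hV_0(x_h)^2+(1-\theta_h)A^2$ only jumps downwards, so
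$$
\phi_h(t_2)-\phi_h(t_1)\leq\int_{t_1}^{t_2}2\theta_h\,x_h^TP\fin(x_h,d)\,dt\qquad\hbox{for }t_1<t_2.
$$
Along some sequence $h\to0$, $x_h$ converges locally uniformly to a curve $x$, and $\theta_h$ converges weakly-$*$ in $L_\infty$ to a function $\theta$. Then $\phi_h\to\min(V_0(x),A)^2$ pointwise, and both fields evaluated along $x_h$ converge locally in $L_1$. In the limit we get $\dot x=\theta\fin+(1-\theta)\fout$, the first two conditions in \eqref{theta}, and
$$
\frac d{dt}\min(V_0,A)^2\leq2\theta\,x^TP\fin\qquad\hbox{almost everywhere}.
$$
The left-hand side vanishes at almost every time when $V_0=A$, which gives the third condition. \hfill$\square$

\end{document}
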